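\documentclass[10pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\renewcommand{\Im}{\mathrm{Im}\,}
\newcommand{\R}{\mathbb R}
\newcommand{\Wch}{\mathcal W}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Coulomb gas proof of the Delvaux--Kuijlaars theorem on
non-intersecting Brownian motions at low temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

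\begin{abstract}
We study $n$ non-intersecting Brownian bridges with variance parameter $T/n$
that join $p$ fixed starting points to $q$ fixed ending points, in limiting
proportions that define a connected bipartite graph. Delvaux and Kuijlaars
proved, by steepest descent for a Riemann--Hilbert problem of size $p+q$, that
at a fixed time and for small $T$ the limiting distribution of the paths solves
a vector equilibrium problem. We give a short proof without Riemann--Hilbert
problems. Its main step replaces each Karlin--McGregor determinant by the
product of its diagonal blocks, which turns the model into a Coulomb gas up to
an exponentially small error in total variation. The proof works below an
explicit temperature, and in that range it also shows that the mean density
converges uniformly on the real line.
\end{abstract}

\section{Introduction}

The subject of this paper is the large $n$ behavior of $n$ Brownian bridges
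that are conditioned to avoid each other. If all paths share one starting point
and one ending point, then their positions at a fixed time are the eigenvalues
of a shifted and scaled GUE matrix \cite{Dyson}, and the limit is a semicircle
law. With one starting point and several ending points one obtains the Gaussian
ensemble with external source, see \cite{BK,Pastur}.

With $p\geq2$ starting points and $q\geq2$ ending points, the positions form a
determinantal process that is governed by a $(p+q)\times(p+q)$ Riemann--Hilbert
problem \cite{DaK}. Delvaux and Kuijlaars \cite{DK} analyzed this problem at low
temperature. They found that, if the graph recording which starting points are
joined to which ending points is connected, the paths fill $p+q-1$ intervals,
with densities given by a vector equilibrium problem on the edges of the graph.
Their proof uses a Riemann surface with $p+q$ sheets, $2(p+q-2)$ global lenses,
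local lenses, a global parametrix and Airy parametrices.

There is also a general approach to limit shapes of non-intersecting bridges,
through the large deviation theory of spherical integrals \cite{GZ,Gui}; see
\cite{Huang,MM} for more recent accounts. It leads to a different variational
problem, posed on measure-valued paths, and we do not use it.

Our aim is to prove the theorem of \cite{DK} directly from the joint density of
the positions. The idea is the following. Suppose that before time $t$ we forbid
collisions only between paths with the same starting point, and after time $t$
only between paths with the same ending point. Then the positions at time $t$
form a Coulomb gas whose energy is exactly the discrete version of the
functional in \cite{DK}. At low temperature the collisions that we have stopped
forbidding are exponentially unlikely. So the original model and the gas have
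the same limit.

\section{Statement of results}

\subsection{Assumptions}

Fix $p,q\geq 2$ and points $a_1>\cdots>a_p$ and $b_1>\cdots>b_q$. Of the $n$
paths, let $n_{k,l}$ go from $a_k$ to $b_l$. Throughout we make the same
assumption as \cite{DK}.

\begin{assumption}\label{ass}
The limits $t_{k,l}=\lim_{n\to\infty}n_{k,l}/n$ exist. The bipartite graph $G$
on $\{a_1,\dots,a_p\}\sqcup\{b_1,\dots,b_q\}$ with an edge $(a_k,b_l)$ whenever
$t_{k,l}>0$ is connected.
\end{assumption}

Number the paths $m=1,\dots,n$ from top to bottom. Both $k$ and $l$ are
non-decreasing in $m$, so at most $r:=p+q-1$ of the $n_{k,l}$ are non-zero. On
the other hand, a connected $G$ has at least $r$ edges. Hence for large $n$ the
pairs with $n_{k,l}>0$ are exactly the edges. They can be listed as
$(k(i),l(i))$, $i=1,\dots,r$, where each step $i\to i+1$ raises exactly one of
$k,l$ by one. We only consider such $n$.

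The $N_i=n_{k(i),l(i)}$ paths along edge $i$ form \emph{group} $i$, and $i(m)$
denotes the group of path $m$. We put $\tau_i=t_{k(i),l(i)}$. Finally $A_k$ is
the set of indices of the paths starting at $a_k$, and $B_l$ that of the paths
ending at $b_l$. These are blocks of consecutive integers.

\subsection{Non-intersecting Brownian motions}

The Brownian motions have variance $T/n$ per unit time, where $T>0$ is the
temperature. Their transition density is
\[ P(t,y,x)=\sqrt{\frac{n}{2\pi Tt}}\;e^{-\frac{n(x-y)^2}{2Tt}}. \]
For $x,y$ in the chamber $\Wch_N=\{x\in\R^N\mid x_1>\cdots>x_N\}$ we write
\[ D_t(y,x)=\det\big(P(t,y_m,x_{m'})\big)_{m,m'=1}^N,\qquad
   \Delta(x)=\prod_{m<m'}(x_m-x_{m'}), \]
and $x_A=(x_m)_{m\in A}$. By \cite{KM}, non-intersecting bridges from
$y\in\Wch_n$ at time $0$ to $z\in\Wch_n$ at time $1$ have at time $t$ a density
proportional to $D_t(y,x)D_{1-t}(z,x)$. As in \cite{DaK,DK}, coinciding
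endpoints are understood as the limit $y_m\to a_k$ for $m\in A_k$ and
$z_m\to b_l$ for $m\in B_l$. The density on $\Wch_n$ is then proportional to
\begin{equation}\label{jpdf}
 \lim\ \frac{D_t(y,x)}{\prod_k\Delta(y_{A_k})}\cdot
       \frac{D_{1-t}(z,x)}{\prod_l\Delta(z_{B_l})}.
\end{equation}
The mean distribution of the paths is the expectation of
$\frac1n\sum_m\delta_{x_m}$. We call its density $\rho^{(n)}$. In terms of the
correlation kernel $K_n$ used in \cite{DK}, $\rho^{(n)}(x)=\frac1nK_n(x,x)$.

For $t\in(0,1)$ put
\begin{equation}\label{Tstar}
 c_i=(1-t)a_{k(i)}+tb_{l(i)},\qquad d=\min_{1\leq i<r}(c_i-c_{i+1})>0,\qquad
 T^*=\Big(\frac d{14}\Big)^2 .
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds, $t\in(0,1)$ and $0<T<T^*$.
\begin{enumerate}
\item[\rm(a)] As $n\to\infty$, the mean distribution of the paths at time $t$
converges weakly to $\mu_1+\cdots+\mu_r$, where $(\mu_1,\dots,\mu_r)$ is the
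minimizer in Definition \ref{def:eq} below. The supports of the $\mu_i$ are
$p+q-1$ disjoint intervals $[\alpha_i,\beta_i]$, and each $\mu_i$ has a
continuous density $\rho_i$.
\item[\rm(b)] The mean density $\rho^{(n)}$ converges to $\rho_1+\cdots+\rho_r$
uniformly on $\R$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a), with an unspecified $T^*>0$, is the main theorem of \cite{DK}. The
proof there gives pointwise convergence of $\rho^{(n)}$ away from the points
$\alpha_i,\beta_i$, and part (b) contains this. Our $T^*$ does not depend on the
$t_{k,l}$, but we make no claim that it is sharp. We do not treat the local sine
and Airy limits, which are mentioned in \cite{DK} as a by-product of the method.
\end{remark}

\subsection{Equilibrium problem}

We write $U^\mu(x)=\int\log\frac1{|x-y|}\,d\mu(y)$,
$I(\mu,\nu)=\int U^\mu\,d\nu$ and $I(\mu)=I(\mu,\mu)$. Let
\begin{equation}\label{aij}
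 a_{i,j}=\tfrac12\big(\mathbf 1_{k(i)=k(j)}+\mathbf 1_{l(i)=l(j)}\big),\qquad
 v_i(x)=\frac{(x-c_i)^2}{2s^2},\qquad s=\sqrt{Tt(1-t)}.
\end{equation}
Thus $2a_{i,j}$ counts the vertices shared by edges $i$ and $j$. The field $v_i$
is $V_i/T$ in the notation of \cite{DK}.

\begin{definition}[\cite{DK}]\label{def:eq}
The vector equilibrium problem is to minimize
\[ E(\mu_1,\dots,\mu_r)=\sum_{i,j=1}^ra_{i,j}I(\mu_i,\mu_j)
      +\sum_{i=1}^r\int v_i\,d\mu_i \]
over positive measures on $\R$ with $\mu_i(\R)=\tau_i$. Here $E=+\infty$ if some
$\mu_i$ has an infinite second moment.
\end{definition}

We will use the intervals
\[ J_i'=[c_i-5s,c_i+5s]\ \subset\ J_i=[c_i-6s,c_i+6s]. \]
Since $s\leq\frac12\sqrt T$, and since each of $(1-t)(a_k-a_{k+1})$ and
$t(b_l-b_{l+1})$ is one of the differences $c_i-c_{i+1}$, the condition $T<T^*$
gives
\begin{equation}\label{gaps}
 \min J_i-\max J_{i+1}>8\sqrt T,\qquad a_k-a_{k+1}>8\sqrt T,\qquad
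 b_l-b_{l+1}>8\sqrt T .
\end{equation}
Low temperature enters the proofs only through \eqref{gaps}. The next theorem is
also in \cite{DK}, for unspecified small $T$. We prove it anew.

\begin{theorem}\label{thm:eq}
Under the hypotheses of Theorem \ref{thm:main}, $E$ has a unique minimizer, and
the following hold.
\begin{enumerate}
\item[\rm(a)] The support of $\mu_i$ is an interval
$[\alpha_i,\beta_i]\subset J_i'$.
\item[\rm(b)] On this interval $\mu_i$ has the density
$\rho_i=\frac1\pi\sqrt{R_i}$, where $R_i$ is real analytic on $J_i$, and its
only zeros in $J_i$ are simple zeros at $\alpha_i$ and $\beta_i$.
\end{enumerate}
\end{theorem}

In particular $\rho_i$ is positive and analytic on $(\alpha_i,\beta_i)$ and
vanishes like a square root at both ends.

\subsection{About the proof of Theorem \ref{thm:main}}

Two estimates drive the proof. Lemma \ref{lem:conf} says that a total charge of
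at most $2$, wherever it is placed, cannot push a particle far from the bottom
of a quadratic well. It is a crude restricted range inequality in the spirit of
Mhaskar and Saff \cite{MS}, and it localizes both the minimizer and the gas.
Lemma \ref{lem:block} says that for separated blocks a Karlin--McGregor
determinant nearly equals the product of its diagonal blocks. Its upper bound is
the classical Fischer-type inequality for totally positive matrices. Its lower
bound uses the Hermitian Brownian bridge, which also underlies \cite{Gui}.

Together these reduce the model to a Coulomb gas on disjoint compact intervals.
Such gases are well understood \cite{Bloom,BLW}, and we include the usual short
proof of their law of large numbers, cf.\ \cite{BAG,Joh}. We note that discrete
gases with the same rule \eqref{aij} for the interaction arise from lozenge
tilings of glued trapezoids \cite{BGG}.

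Apart from textbook analysis and probability, we use three classical results,
each stated where it is needed: the Karlin--McGregor formula, Dyson's theorem on
Hermitian Brownian motion, and the positivity of the logarithmic energy of
neutral charges. Part (b) also uses the Christoffel--Darboux formula and the
one-point function of a unitary ensemble, but no asymptotic result on orthogonal
polynomials.

\subsection{Outline of the rest of the paper}

Section \ref{sec:eq} proves Theorem \ref{thm:eq}. Section \ref{sec:gas} contains
the reduction to the gas, and Section \ref{sec:a} completes the proof of Theorem
\ref{thm:main}(a). Section \ref{sec:b} is needed only for part (b).

\section{Properties of the equilibrium measures}\label{sec:eq}

\subsection{A confinement inequality}

Let $\lambda_i$ be the uniform probability measure on $[c_i-s,c_i+s]$.

\begin{lemma}\label{lem:conf}
Let $\nu$ be a positive measure on $\R$ of mass at most $2$ with
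$\int\log(1+|z|)\,d\nu(z)<\infty$, and let $\Phi=U^\nu+v_i$. Then
\[ \Phi(x)\geq\int\Phi\,d\lambda_i+\frac{|x-c_i|}s
   \qquad\text{for } |x-c_i|\geq5s. \]
\end{lemma}

\begin{proof}
An affine change of variable only adds a constant to $U^\nu$, so we may take
$c_i=0$ and $s=1$. For $|y|\leq1$ we have $|x-z|\leq|y-z|+|x|+1$. The integral
over $y\in[-1,1]$ of a decreasing function of $|y-z|$ is largest for $z=0$.
Hence for all $z\in\R$,
\[ \int\log\frac{|x-z|}{|y-z|}\,d\lambda_i(y)
 \leq\int_0^1\log\Big(1+\frac{|x|+1}y\Big)dy
 \leq\int_0^1\log\frac{|x|+2}y\,dy=1+\log(|x|+2). \]
Integrating against $\nu$ gives
\[ \Phi(x)-\int\Phi\,d\lambda_i-|x|\ \geq\
   \frac{x^2}2-\frac16-2-2\log(|x|+2)-|x|. \]
The right-hand side is positive at $|x|=5$ and increases with $|x|$ from there.
\end{proof}

\begin{corollary}\label{cor:conf}
Let $f=|\varphi|e^{-nv_i}$, where $\varphi$ is a polynomial of degree at most
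$2n$ with only real zeros, and suppose that $\int_{J_i}f\,dx\leq1$. Then
\[ f(x)\leq\frac1{2s}e^{-n|x-c_i|/s}\quad\text{for } |x-c_i|\geq5s,
 \qquad\text{and so}\qquad \int_{\R\setminus J_i'}f\,dx\leq\frac{e^{-5n}}n . \]
\end{corollary}

\begin{proof}
Let $\nu$ have mass $1/n$ at each zero of $\varphi$, counted with multiplicity.
Then $f$ is a constant multiple of $e^{-n\Phi}$. By the lemma,
$f(x)\leq e^{-n|x-c_i|/s}\exp\int\log f\,d\lambda_i$, and by Jensen's inequality
the last factor is at most $\int f\,d\lambda_i\leq1/(2s)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:eq}}

\paragraph{Existence.}
Since $\sum_i\tau_i=1$,
\[ E=\sum_{i,j}\iint\Big(a_{i,j}\log\frac1{|x-y|}+\frac{v_i(x)+v_j(y)}2\Big)
   d\mu_i(x)\,d\mu_j(y). \]
The integrands are lower semicontinuous and at least $c(x^2+y^2)-C$ for some
$c,C>0$. So $E$ is weakly lower semicontinuous with tight sublevel sets, and a
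minimizer exists. All terms of its energy are finite.

\paragraph{Localization.}
Take any minimizer and fix $i$. Let $\sigma$ be the restriction of $\mu_i$ to
$\R\setminus J_i'$, and replace $\mu_i$ by
$\mu_i+\varepsilon(\sigma(\R)\lambda_i-\sigma)$ with $0\leq\varepsilon\leq1$.
The energy becomes a quadratic polynomial in $\varepsilon$, whose derivative at
$0$ is
\[ \int\Big(\int\Phi\,d\lambda_i-\Phi(x)\Big)d\sigma(x),\qquad
   \Phi=U^\nu+v_i,\quad \nu=2\sum_ja_{i,j}\mu_j . \]
By Lemma \ref{lem:conf} this is at most $-5\sigma(\R)$. Hence $\sigma=0$, that
is, $\supp\mu_i\subset J_i'$.

\paragraph{Uniqueness.}
If $\sigma$ is the difference of two compactly supported positive measures with
finite energy and equal mass, then $I(\sigma)>0$ unless $\sigma=0$
\cite[Lemma I.1.8]{ST}. For two minimizers $\mu,\mu'$ put
$\sigma_i=\mu_i-\mu_i'$. By \eqref{aij},
\[ 0\geq E(\mu)+E(\mu')-2E\Big(\frac{\mu+\mu'}2\Big)
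 =\frac14\sum_kI\Big(\sum_{i:\,k(i)=k}\sigma_i\Big)
 +\frac14\sum_lI\Big(\sum_{i:\,l(i)=l}\sigma_i\Big). \]
So every inner sum vanishes. The $\sigma_i$ have disjoint supports, and
therefore they all vanish.

\paragraph{The density.}
We use the familiar quadratic equation for the Cauchy transform, cf.\
\cite{DKM}. Fix $i$. Among measures of mass $\tau_i$ on $J_i$, the measure
$\mu_i$ minimizes $I(\cdot)+\int W\,d(\cdot)$, where
$W=v_i+2\sum_{j\neq i}a_{i,j}U^{\mu_j}$. By \eqref{gaps}, $W'$ extends
analytically to the disk $|z-c_i|<7s$. Also $W''>0$ on $J_i$, since a potential
is convex on any interval that misses the support.

For non-real $z$, push $\mu_i$ forward by $y\mapsto y+\varepsilon f(y)$, where
$f(y)$ is the real or imaginary part of $1/(z-y)$. The derivative of the energy
at $\varepsilon=0$ must vanish, which gives
\[ F(z)^2=\int\frac{W'(y)}{z-y}\,d\mu_i(y),\qquad
   F(z):=\int\frac{d\mu_i(y)}{z-y}. \]
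In the disk, and off the support, the function $g=F-W'/2$ therefore satisfies
\[ g^2=-R,\qquad
   R(z):=\int\frac{W'(z)-W'(y)}{z-y}\,d\mu_i(y)-\frac{W'(z)^2}4 . \]
Here $R$ is analytic in the whole disk. Thus $F$ is bounded near $J_i$, and by
Stieltjes inversion $\mu_i$ has the density
$\rho_i=\frac1\pi\sqrt{\max(R,0)}$ on $J_i$.

On each component of $J_i\setminus\supp\mu_i$ the function $g$ is real and
strictly decreasing. It tends to $0$ at any end of the component that lies in
the support, because $R$ vanishes there. So no component has two such ends.
Hence the support is an interval $[\alpha_i,\beta_i]$, and $R=-g^2<0$ on the
rest of $J_i$.

Finally let $x\in[\alpha_i,\beta_i]$ be a zero of $R$. As
$\varepsilon\downarrow0$,
\[ \frac{|R(x+\mathrm i\varepsilon)|^{1/2}}\varepsilon\geq
 -\frac{\Im g(x+\mathrm i\varepsilon)}\varepsilon
 =\int\frac{\rho_i(y)\,dy}{(x-y)^2+\varepsilon^2}+\frac{W''(x)}2+o(1). \]
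At a zero of order at least three the left-hand side tends to $0$, contradicting
$W''>0$. At a double zero it stays bounded, while the integral diverges, since
$\rho_i(y)$ is comparable to $|y-x|$ on at least one side of $x$. So all zeros
are simple. As $R\geq0$ on $[\alpha_i,\beta_i]$, none lies in the interior. This
proves the theorem with $R_i=R$. \qed

\section{Reduction to a Coulomb gas}\label{sec:gas}

\subsection{Diagonal blocks of the Karlin--McGregor determinant}

\begin{lemma}\label{lem:block}
Let $0<t<1$, $T>0$ and $x,y\in\Wch_n$, and let $A_1,\dots,A_p$ be any partition
of $\{1,\dots,n\}$ into blocks of consecutive integers. Then
\begin{equation}\label{ratio}
 0\leq\frac{D_t(y,x)}{\prod_kD_t(y_{A_k},x_{A_k})}\leq1 .
\end{equation}
If $x_m-x_{m+1}>8\sqrt T$ and $y_m-y_{m+1}>8\sqrt T$ whenever $m$ and $m+1$ are
in different blocks, then the ratio is at least $1-2pe^{-3n}$.
\end{lemma}

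\begin{proof}
The Karlin--McGregor formula \cite{KM} says that
$D_t(y,x)/\prod_mP(t,y_m,x_m)$ is the (positive) probability that independent
bridges from $y_m$ to $x_m$ on $[0,t]$ do not meet. Consider $p$ independent
families, the $k$th consisting of non-intersecting bridges from $y_{A_k}$ to
$x_{A_k}$. The ratio in \eqref{ratio} is then the probability that these
families avoid each other. This proves \eqref{ratio}.

For the lower bound, fix a block $A$ of size $N\leq n$. Let $X(u)$ be an
$N\times N$ Hermitian Brownian motion with $X(0)=\diag(y_A)$, scaled so that
$e^*X(u)e$ has variance $T/n$ per unit time for every unit vector $e$. By
Dyson's theorem \cite{Dyson,Grab}, its ordered eigenvalues form a Markov process
on $\Wch_N$ with transition density $D_u(\xi,\eta)\Delta(\eta)/\Delta(\xi)$.
The factors $\Delta$ cancel when we condition on the endpoint. So, given that
$X(t)$ has spectrum $x_A$, the eigenvalues have the law of our family. This
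holds for almost every $x$, which suffices because the ratio is continuous.

Write
\[ X(u)=\Big(1-\frac ut\Big)X(0)+\frac utX(t)+Y(u),\qquad 0\leq u\leq t. \]
The bridge $Y$ is independent of $X(t)$, so the conditioning does not change its
law. Every eigenvalue of $X(u)$ is of the form $e^*X(u)e$, and hence lies within
$\|Y(u)\|$ of the interval
\[ \Big(1-\frac ut\Big)[\min y_A,\max y_A]+\frac ut[\min x_A,\max x_A]. \]
For different blocks these intervals are more than $8\sqrt T$ apart. Thus the
families avoid each other if $\sup_u\|Y(u)\|\leq4\sqrt T$ for each of them.

The unit sphere of $\mathbb C^N$ has a $\frac14$-net with at most $9^{2N}$
points, and $\|Y\|\leq2\max_e|e^*Ye|$ with the maximum taken over the net
\cite[Lemmas 5.2 and 5.4]{Ver}. Each $e^*Y(u)e$ is a scalar Brownian bridge. By
the reflection principle its modulus exceeds $2\sqrt T$ somewhere with
probability at most $2e^{-8n/t}$. Therefore
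\[ \mathrm{Prob}\Big(\sup_u\|Y(u)\|>4\sqrt T\Big)\leq2\cdot81^ne^{-8n}
   \leq2e^{-3n}. \]
Summing over the $p$ blocks completes the proof.
\end{proof}

\subsection{Comparison with the gas}

Let $\mathbb Q_n$ be the probability measure on $\R^n$ with density proportional
to $e^{-H_n}$, where
\[ H_n(x)=\sum_{m\neq m'}a_{i(m),i(m')}\log\frac1{|x_m-x_{m'}|}
          +n\sum_mv_{i(m)}(x_m). \]
Let $\mathbb P_n$ be the law of the positions of the paths at time $t$, after
the labels within each group have been permuted uniformly at random. Put
\[ \Omega=\{x\in\R^n\mid x_m\in J_{i(m)}\text{ for all }m\},\qquad
   \widetilde{\mathbb Q}_n=\mathbb Q_n(\,\cdot\mid\Omega). \]

\begin{proposition}\label{prop:comp}
Under the hypotheses of Theorem \ref{thm:main} we have
$\mathbb Q_n(\Omega)\geq1-e^{-5n}$ and, uniformly,
\begin{equation}\label{RN}
 \frac{d\mathbb P_n}{d\mathbb Q_n}\leq1+O(e^{-3n})\ \text{ on }\R^n,\qquad
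 \frac{d\mathbb P_n}{d\mathbb Q_n}=1+O(e^{-3n})\ \text{ on }\Omega .
\end{equation}
In particular $\mathbb P_n$, $\mathbb Q_n$ and $\widetilde{\mathbb Q}_n$ are
within $O(e^{-3n})$ of each other in total variation.
\end{proposition}

\begin{proof}
Under $\mathbb Q_n$, the conditional density of $x_m$ given all other
coordinates is proportional to
\begin{equation}\label{oneparticle}
 e^{-nv_{i(m)}(x)}\prod_{m'\neq m}|x-x_{m'}|^{2a_{i(m),i(m')}}.
\end{equation}
Corollary \ref{cor:conf} applies to it. So $x_m\notin J_{i(m)}$ has conditional
probability at most $e^{-5n}/n$, and $\mathbb Q_n(\Omega)\geq1-e^{-5n}$.

If all entries of $y_A$ tend to $a$, then the determinant
$\det(e^{ny_mx_{m'}/(Tt)})_{m,m'\in A}$ divided by $\Delta(y_A)$ tends to a
multiple of a Vandermonde determinant. Hence
\[ \frac{D_t(y_A,x_A)}{\Delta(y_A)}\to C\,\Delta(x_A)\prod_{m\in A}P(t,a,x_m), \]
with $C>0$ independent of $x$. Apply Lemma \ref{lem:block} to both determinants
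in \eqref{jpdf} and pass to the limit. We find that \eqref{jpdf} is a constant
multiple of
\begin{equation}\label{factor}
 h(x)\prod_k\Delta(x_{A_k})\prod_l\Delta(x_{B_l})
 \prod_mP(t,a_{k(i(m))},x_m)\,P(1-t,b_{l(i(m))},x_m),
\end{equation}
where $0\leq h\leq1$ on $\Wch_n$ and, by \eqref{gaps},
$h\geq1-2(p+q)e^{-3n}$ on $\Omega\cap\Wch_n$.

In \eqref{factor} the difference $|x_m-x_{m'}|$ occurs $2a_{i(m),i(m')}$ times,
and the two Gaussian factors in $x_m$ multiply to a constant times
$e^{-nv_{i(m)}(x_m)}$. So \eqref{factor} is a constant multiple of $he^{-H_n}$.
Extend $h$ by symmetry under permutations within the groups, and by zero
elsewhere. Since $H_n$ has the same symmetry,
$d\mathbb P_n/d\mathbb Q_n=h/\int h\,d\mathbb Q_n$. The intervals $J_i$ are
ordered, so the lower bound on $h$ holds at every point of $\Omega$ with
distinct coordinates. Thus $\int h\,d\mathbb Q_n=1-O(e^{-3n})$, and \eqref{RN}
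follows.
\end{proof}

\section{Proof of Theorem \ref{thm:main}(a)}\label{sec:a}

Let $\mu=(\mu_1,\dots,\mu_r)$ be the minimizer. For $x\in\Omega$ let $L_n(x)$ be
the vector with components $\frac1n\sum_{m:\,i(m)=i}\delta_{x_m}$. Both lie in
the weakly compact space of vectors $(\nu_1,\dots,\nu_r)$ of positive measures
on $J_1,\dots,J_r$ whose masses add up to $1$. We show that for every open
neighborhood $\mathcal U$ of $\mu$ in this space,
\begin{equation}\label{LLN}
 \widetilde{\mathbb Q}_n(L_n\notin\mathcal U)\to0 .
\end{equation}

The probability density $f(x)=\prod_m\rho_{i(m)}(x_m)/\tau_{i(m)}$ is supported
in $\Omega$ and is at most $C^n$, by Theorem \ref{thm:eq}. Jensen's inequality
and $N_i/n\to\tau_i$ give
\begin{equation}\label{lower}
 \int_\Omega e^{-H_n}dx\geq C^{-n}\exp\Big(-\int H_nf\,dx\Big)
 =e^{-n^2E(\mu)+o(n^2)} .
\end{equation}

Next we claim that there is an $\eta>0$ such that, for large $n$,
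\begin{equation}\label{upper}
 H_n(x)\geq n^2(E(\mu)+\eta)\qquad
 \text{if } x\in\Omega\text{ and }L_n(x)\notin\mathcal U .
\end{equation}
If not, then along a subsequence there are configurations with
$\limsup n^{-2}H_n\leq E(\mu)$ and $L_n\to\nu\notin\mathcal U$. The components
of $\nu$ have masses $\tau_i$. For $M>0$ let $E_M$ be the functional $E$ with
$\log\frac1{|x-y|}$ replaced by $\min(M,\log\frac1{|x-y|})$. It is weakly
continuous, and $H_n\geq n^2E_M(L_n)-nM$. Hence $E_M(\nu)\leq E(\mu)$. Letting
$M\to\infty$ gives $E(\nu)\leq E(\mu)$, which contradicts the uniqueness of the
minimizer.

Since $\Omega$ has volume $(12s)^n$, \eqref{lower} and \eqref{upper} bound the
probability in \eqref{LLN} by $e^{-\eta n^2+o(n^2)}$. This proves \eqref{LLN}.
By Proposition \ref{prop:comp}, $\frac1n\sum_m\delta_{x_m}$ then converges
weakly in probability to $\mu_1+\cdots+\mu_r$ under $\mathbb P_n$ as well.
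Taking expectations against bounded continuous functions gives the convergence
of the mean distribution. The remaining assertions are in Theorem
\ref{thm:eq}. \qed

\section{Proof of Theorem \ref{thm:main}(b)}\label{sec:b}

\subsection{A differential system for one group}

Fix $i$, write $N=N_i$, and freeze the particles outside group $i$ at arbitrary
positions in their intervals. Under $\widetilde{\mathbb Q}_n$, group $i$ then
has a density proportional to $\Delta(x)^2\prod_m w(x_m)$ on $J_i^N$, where
\[ w(x)=e^{-nW_n(x)}:=e^{-nv_i(x)}\prod_{m:\,i(m)\neq i}|x-x_m|^{2a_{i,i(m)}}. \]
Let $\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials for $w$ on $J_i$,
with positive leading coefficients, and let
$K(x,y)=\sum_{j<N}\varphi_j(x)\varphi_j(y)$. The conditional mean of the $i$th
component of $L_n$ has the density
\[ \kappa_n(x)=\tfrac1nK(x,x)w(x), \]
see e.g.\ \cite[Chapter 5]{Deift}. For $j\leq N$, Corollary \ref{cor:conf}
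applies to $\varphi_j^2w$, because $\varphi_j$ has real zeros and
$2j+n-N\leq2n$. Hence
\begin{equation}\label{outside}
 \varphi_j^2w\leq\frac{e^{-5n}}{2s}\quad(j\leq N),\qquad
 \kappa_n\leq\frac{e^{-5n}}{2s}\qquad\text{on }J_i\setminus J_i' .
\end{equation}

Put $\gamma=\int_{J_i}(x-c_i)\varphi_N\varphi_{N-1}w\,dx\in(0,6s]$ and
\[ \phi=\sqrt\gamma\begin{pmatrix}\varphi_N\\ \varphi_{N-1}\end{pmatrix},\qquad
   \psi=\sqrt w\,\phi,\qquad
   \Sigma=\begin{pmatrix}0&1\\-1&0\end{pmatrix}. \]
Then $\int_{J_i}|\psi|^2dx\leq12s$, and the Christoffel--Darboux formula reads
\begin{equation}\label{CD}
 (x-y)K(x,y)=-\phi(y)^\top\Sigma\phi(x),\qquad
 n\kappa_n=\psi_1'\psi_2-\psi_1\psi_2' .
\end{equation}
The next lemma is a form of the ladder relations of \cite{Bau,BC,CI}.

\begin{lemma}\label{lem:ode}
In the interior of $J_i$ there is a real symmetric matrix function $S_n$ such
that
\begin{equation}\label{ids}
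 2S_n\psi\psi^\top=\kappa_nI_2+\tfrac1n\Sigma^\top(\psi\psi^\top)',\qquad
 \kappa_n'=\tr(S_n'\psi\psi^\top).
\end{equation}
It extends analytically to the disk $|z-c_i|<6s$, where it is locally bounded,
uniformly in $n$ and in the frozen positions.
\end{lemma}

\begin{proof}
Let $e_\pm=c_i\pm6s$. For $e_-<x<e_+$ define a measure on $J_i$ by
\[ d\omega_x(y)=\frac{W_n'(x)-W_n'(y)}{x-y}\,dy
   +\frac{d\delta_{e_-}(y)}{n(x-e_-)}+\frac{d\delta_{e_+}(y)}{n(e_+-x)} . \]
The kernel $K$ reproduces $\phi'$, and $\phi$ is orthogonal to
$\partial_yK(x,y)$. So integration by parts gives
\begin{align*}
 \phi'(x)&=\big[\phi(y)K(x,y)w(y)\big]_{y=e_-}^{e_+}
     +n\int_{J_i}W_n'(y)\phi(y)K(x,y)w(y)\,dy\\
 &=nW_n'(x)\diag(0,1)\phi(x)-n\int\phi(y)(x-y)K(x,y)w(y)\,d\omega_x(y).
\end{align*}
By \eqref{CD} this means that $\psi'=n\Sigma S_n\psi$, where
\[ S_n(x)=-\frac{W_n'(x)}2\begin{pmatrix}0&1\\1&0\end{pmatrix}
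   +\Sigma^\top\Big(\int\psi\psi^\top d\omega_x\Big)\Sigma . \]
By \eqref{gaps}, $W_n'$ is analytic and uniformly bounded for $|z-c_i|<7s$.
Together with $\int|\psi|^2dx\leq12s$ and \eqref{outside} at $e_\pm$, this gives
the stated bounds on $S_n$.

By \eqref{CD} we also have $2\psi'\psi^\top=(\psi\psi^\top)'+n\kappa_n\Sigma$.
Multiplying by $\Sigma^\top/n$ gives the first identity in \eqref{ids}. Its
trace is $\kappa_n=\psi^\top S_n\psi$. The second identity follows by
differentiation, since $\psi^\top S_n\psi'=n(S_n\psi)^\top\Sigma(S_n\psi)=0$.
\end{proof}

In particular, with $C$ independent of $n$ and of the frozen positions,
\begin{equation}\label{BV}
 |\kappa_n'|\leq C|\psi|^2\qquad\text{on }J_i' .
\end{equation}
Since $\int\kappa_ndx\leq1$, it follows from \eqref{BV} and \eqref{outside} that
the $\kappa_n$ are uniformly bounded on $J_i$.

\subsection{From weak to uniform convergence}

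Much finer results for unitary ensembles are known by other methods, see e.g.\
\cite{KSSV,PS}. For our purpose a compactness argument, of the kind used for
semiclassical defect measures, is enough.

\begin{lemma}\label{lem:unif}
Suppose that $\kappa_ndx\to\mu_i$ weakly, along some sequence $n\to\infty$ and
for some choice of frozen positions. Then $\kappa_n\to\rho_i$ uniformly on $J_i$
along this sequence.
\end{lemma}

\begin{proof}
It suffices to extract a uniformly convergent subsequence from any subsequence.
So we may assume that $S_n\to S$ locally uniformly in the disk, and that
$\psi\psi^\top dx$ converges weakly to a measure $\Pi$ with values in the
positive semidefinite matrices. Take limits in \eqref{ids} in the sense of
distributions. Since $\rho_i$ is absolutely continuous, we get
\begin{equation}\label{limids}
 2S\Pi=\rho_iI_2\,dx,\qquad \tr(S'\Pi)=\rho_i'\,dx
\end{equation}
in the interior of $J_i$.

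We claim that $\Pi$ has no atoms there. By the absolutely continuous part of the
first identity, $\det S\neq0$ almost everywhere on $(\alpha_i,\beta_i)$.
Multiplying that identity by the adjugate matrix gives
$2(\det S)\Pi=\rho_i\adj S\,dx$. The second identity then yields
\[ 2\rho_i'\det S=\rho_i\tr(S'\adj S)=\rho_i(\det S)' . \]
So $\det S$ is a non-zero constant multiple of $R_i=\pi^2\rho_i^2$ on
$(\alpha_i,\beta_i)$. By analyticity it is the same multiple of $R_i$ in all of
the interior of $J_i$. By Theorem \ref{thm:eq}(b), its zeros there are simple.

Suppose that $\Pi$ has an atom $\Pi_0\neq0$ at an interior point $x_0$. Then
\eqref{limids} gives $S(x_0)\Pi_0=0$ and $\tr(S'(x_0)\Pi_0)=0$. Either
$S(x_0)=0$, or $S(x_0)$ has rank one and the symmetric matrices $\adj S(x_0)$
and $\Pi_0$ both have range $\ker S(x_0)$. In both cases $\adj S(x_0)$ is a
multiple of $\Pi_0$. Hence $\det S$ and $(\det S)'=\tr(S'\adj S)$ both vanish at
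$x_0$. This contradiction proves the claim.

Now \eqref{BV} shows that on any closed subinterval $\Lambda$ of $J_i'$ the
oscillation of $\kappa_n$ is at most $C\tr\Pi(\Lambda)+o(1)$. By the claim,
$\tr\Pi(\Lambda)$ is uniformly small for short $\Lambda$. The average of
$\kappa_n$ over $\Lambda$ tends to that of the continuous function $\rho_i$.
Covering $J_i'$ by finitely many short intervals, we obtain uniform convergence
on $J_i'$. On $J_i\setminus J_i'$ we use \eqref{outside}.
\end{proof}

\subsection{Conclusion of the proof}

Let the frozen positions be random under $\widetilde{\mathbb Q}_n$. The measure
$\kappa_ndx$ is a conditional expectation of the $i$th component of $L_n$. As
conditional expectation is a contraction in $L^1$, \eqref{LLN} shows that
$\kappa_ndx\to\mu_i$ weakly in probability. By Lemma \ref{lem:unif}, for each
$\varepsilon>0$ there is a weak neighborhood of $\mu_i$ such that, for large
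$n$, $\sup_{J_i}|\kappa_n-\rho_i|<\varepsilon$ whenever $\kappa_ndx$ lies in it.
So this supremum tends to $0$ in probability. It is bounded, and therefore it
also tends to $0$ in mean. This holds for each $i$. Thus the mean density under
$\widetilde{\mathbb Q}_n$ converges to $\rho_1+\cdots+\rho_r$ uniformly on $\R$.

It remains to return to $\mathbb P_n$. Let $f_m$ and $\tilde f_m$ be the
densities of $x_m$ under $\mathbb Q_n$ and under the restricted measure
$\mathbf 1_\Omega\mathbb Q_n$. We apply Corollary \ref{cor:conf} to
\eqref{oneparticle} once more. If $x\notin J_{i(m)}$, then
$f_m(x)\leq e^{-5n}/(2s)$. If $x\in J_{i(m)}$, then given $x_m=x$ each other
particle is outside its interval with probability at most $e^{-5n}/n$. Hence
\[ 0\leq f_m-\tilde f_m\leq e^{-5n}\Big(f_m+\frac1{2s}\Big)
   \qquad\text{on }\R . \]
By \eqref{RN},
\[ (1-o(1))\,\frac1n\sum_m\tilde f_m\ \leq\ \rho^{(n)}\ \leq\
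   (1+o(1))\,\frac1n\sum_mf_m . \]
Since $\frac1n\sum_m\tilde f_m$ is $\mathbb Q_n(\Omega)$ times the mean density
under $\widetilde{\mathbb Q}_n$, both bounds converge uniformly to
$\rho_1+\cdots+\rho_r$. This proves Theorem \ref{thm:main}(b). \qed

\end{document}
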